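\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\ntk}{\mathrm{NTK}}
\newcommand{\lap}{\mathrm{Lap}}
\newcommand{\pl}{\preccurlyeq}
\newcommand{\pg}{\succcurlyeq}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Deep Neural Tangent Kernel and Laplace Kernel\\ Learn the Same Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

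\begin{document}
\maketitle

\begin{abstract}
We prove that gradient flow with a deep ReLU neural tangent kernel and gradient flow with the Laplace kernel learn asymptotically the same function on the sphere, once the learning rate is rescaled by an explicit constant. This remains true at the end of training, where both methods interpolate noisy labels and need not be consistent. With unit bias scale, our bound holds for every input distribution and depends on its intrinsic dimension but not on the ambient one. For regular distributions and power-law targets, the ratio of the two test errors tends to one along every diverging sequence of training times. Other bias scales are covered when the support contains no antipodal pair, and this condition cannot be dropped.
\end{abstract}

\section{Introduction}

An infinitely wide neural network is trained by gradient flow with its neural tangent kernel (NTK) \cite{jacot}. Geifman et al.\ \cite{geifman} asked whether this kernel offers anything that a classical kernel does not. Chen and Xu \cite{chenxu}, and concurrently Bietti and Bach \cite{bietti}, answered the question for function spaces. On the sphere $\bS^{d-1}$, the NTK $N_k$ of a ReLU network with $k$ hidden layers has the same reproducing kernel Hilbert space (RKHS) as the Laplace kernel $K_\lap(x,x')=e^{-c\|x-x'\|}$.

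Equality of the spaces means that two norms agree up to a constant factor. It transfers rates of convergence, but it does not say that the two methods make the same predictions. The gap is widest at the end of training. Both methods then fit the noise and keep an excess risk bounded away from zero \cite{rakhlin,buchholz,haas}, so their predictors could stay a constant distance apart. Experiments suggest a closer relation \cite{belkin,geifman,lence}. The first open question in \cite{chenxu} is whether the two kernels have similar dynamics under gradient descent.

We show that the dynamics are asymptotically identical. Let $(x_1,y_1),\dots,(x_n,y_n)$ and a test pair $(x,y)$ be i.i.d. Let $\mu$ be the law of $x$, let $S\subseteq\bS^{d-1}$ be its support, and put $f^*(x)=\E[y\mid x]$. Kernel gradient flow on the square loss, started at zero, gives a predictor
\[
f_t(x)=\sum_{j=1}^n w_{t,j}(x)\,y_j ,\qquad 0<t\le\infty,
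\]
whose weight vector $w_t(x)\in\bR^n$ does not depend on the labels. The superscripts $\ntk$ and $\lap$ refer to the rescaled kernels
\begin{equation}\label{eq:norm}
N_k/a_k\quad\text{and}\quad K_\lap/c,\qquad\text{where } a_k=\frac{(1+\beta^2)k(k+1)}{2\pi}
\end{equation}
and $\beta\ge0$ is the bias scale of the network. Rescaling a kernel only changes the learning rate. We always exclude the degenerate pair $(k,\beta)=(1,0)$. In Theorems \ref{thm:main} and \ref{thm:curve} we assume that
\begin{equation}\label{eq:standing}
\beta=1\qquad\text{or}\qquad S\cap(-S)=\emptyset .
\end{equation}
The second alternative holds, for example, when the inputs have nonnegative coordinates.

Fix $A\ge1$ and $p>1$ such that, for each $r\in(0,1]$, the set $S$ can be partitioned into at most $Ar^{-p}$ Borel sets of diameter at most $r$. This is no restriction, since $p=\max\{d-1,2\}$ works for every $\mu$ with $A=A(d)$. Define the resolution and the variance scale
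\[
\rho=\max\{t^{-1/(p+1)},\,n^{-1/p}\},\qquad V=\frac1{n\rho^p}\le1 .
\]

\begin{theorem}\label{thm:main}
For every input distribution $\mu$, every $n\ge2$ and every $t\in(0,\infty]$,
\[
\E\,\big\|w_t^\ntk(x)-w_t^\lap(x)\big\|\le C(\log n)^2\sqrt{\rho V}.
\]
If $f^*\in\cH_{K_\lap}$ and $\Var(y\mid x)\le\sigma^2$, then
\[
\E\,\big|f_t^\ntk(x)-f_t^\lap(x)\big|\le C\sqrt\rho\,\Big(\|f^*\|_{K_\lap}+\sigma\sqrt V(\log n)^2\Big).
\]
For $\beta=1$, the constant $C$ depends only on $k,c,A,p$. Otherwise it may also depend on $\beta,d,S$.
\end{theorem}

In particular, the two interpolants of a noisy sample differ by $O(n^{-1/(2p)}\log^2n)$. No density, manifold structure or separation of the inputs is assumed.

Our second result says that the distance between the predictors is negligible compared with their error. Call $\mu$ \emph{$p$-regular} if $\mu(\{x':\|x'-x\|\le r\})\asymp r^p$ for $x\in S$ and $0<r\le1$. This includes densities bounded above and below on a compact $p$-dimensional submanifold, as well as many fractal measures. Define the excess risk and the approximation error
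\[
R_n(t)=\E\,(f_t(x)-f^*(x))^2,\qquad
\cA(t)=\inf_g\Big\{\|f^*-g\|_{L^2(\mu)}^2+\|g\|_{K_\lap}^2/t\Big\}.
\]

\begin{theorem}\label{thm:curve}
Let $\mu$ be $p$-regular with $p>1$. Let $y$ be bounded and $\Var(y\mid x)$ be bounded away from zero. Let $t_n\to\infty$, where $t_n=\infty$ is allowed. Assume one of the following:
\begin{enumerate}
\item[(1)] $\cA(t)\asymp t^{-\alpha}$ as $t\to\infty$, for some $\alpha\in(0,1)$;
\item[(2)] $\cA(t)=O(t^{-\alpha})$ for some $\alpha>0$, and $\cA(t_n)=O(V)$ with $V$ evaluated at $t_n$.
\end{enumerate}
Then
\[
\E\,\big(f_{t_n}^\ntk(x)-f_{t_n}^\lap(x)\big)^2=o\big(R_n^\lap(t_n)\big)
\qquad\text{and}\qquad
\frac{R_n^\ntk(t_n)}{R_n^\lap(t_n)}\to1 .
\]
\end{theorem}

Part (1) covers underfitting, optimal stopping and interpolation at once. Part (2) covers every target in the RKHS from the usual early stopping time $n^{(p+1)/(2p+1)}$ onwards. It also covers every H\"older target at $t_n=\infty$. To leading order, therefore, depth affects these learning curves only through the learning rate $a_k$.

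Equality of the RKHSs does not imply such a result. The spaces also agree for $\beta\ne1$, but the conclusion can then fail.

\begin{proposition}[Proof in Appendix \ref{app:fail}]\label{prop:fail}
Let $\beta\ne1$, let $d\ge3$, and let $\mu$ be uniform on $\bS^{d-1}$. Whatever constant $a>0$ replaces $a_k$ in \eqref{eq:norm}, there are labels satisfying the hypotheses of Theorem \ref{thm:curve}(1) and times $t_n\to\infty$ for which the ratio of the risks does not tend to $1$.
\end{proposition}

\subsection{Further Related Work}

Holzm\"uller and Sch\"olpple \cite{holz} identified the RKHS for a large class of activations. Their results also hold up to equivalence of norms.

The idea that only the high-frequency behavior of a kernel matters asymptotically is due to Stein \cite{stein}. Kirchner and Bolin \cite{kirchner} characterized when kriging with a misspecified covariance is asymptotically optimal, in terms of compact perturbations. These results concern optimal prediction of a random field. They do not cover gradient flow or the interpolation of noise. Our treatment of early stopping uses the same compactness idea.

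Velikanov and Yarotsky \cite{velikanov} derived the leading term of the gradient descent loss from the diagonal singularity of the NTK, with infinitely many samples. Li et al.\ \cite{li} found exact risk asymptotics for spectral algorithms before the interpolation regime, under regularity assumptions on the eigenfunctions. We follow them in writing gradient flow as a contour integral of ridge estimators. In the interpolation regime, Lai et al.\ \cite{lai} showed that the two-layer NTK interpolates almost linearly on a one-dimensional grid. We know of no published comparison of the two interpolants of noisy data in higher dimensions.

Our main tool, Lemma \ref{lem:key}, was suggested by the weighted positivity identities of Mayboroda and Maz'ya \cite{mm} for polyharmonic equations in arbitrary domains. It can be read as a pointwise form of superconvergence \cite{schaback}. Lower bounds on kernel matrices through nearest-neighbor distances go back at least to Ball \cite{ball}.

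\section{Preliminaries}

We write $a\lesssim b$ if $a\le Cb$. In the proof of Theorem \ref{thm:main}, $C$ has the dependence stated there. In the proof of Theorem \ref{thm:curve}, it may depend on the kernels and on the law of $(x,y)$. We put $\ell=\log(2n+2)$ and write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

\subsection{Positive Definite Kernels}

All kernels are restricted to $S$. For a kernel $K$, we denote its RKHS by $\cH_K$, the norm by $\|\cdot\|_K$ and a Gram matrix by $\bK$, and we put $K_x=K(x,\cdot)$. The relation $K\pl K'$ means that $K'-K$ is positive semidefinite. For kernels that are power series in $u=x^\top x'$, a coefficientwise inequality implies this relation in every dimension.

\paragraph{Laplace and Mat\'ern Kernels}
With $r=\|x-x'\|$, let $L^{(s)}=e^{-sr}$, $L=L^{(1)}$ and $M=(1+r)e^{-r}$. These kernels are Gaussian mixtures:
\[
e^{-sr}=\frac{s}{2\sqrt\pi}\int_0^\infty e^{-br^2}e^{-s^2/(4b)}\frac{db}{b^{3/2}},\qquad
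(1+r)e^{-r}=\frac1{4\sqrt\pi}\int_0^\infty e^{-br^2}e^{-1/(4b)}\frac{db}{b^{5/2}}.
\]
Since $r^2=2-2u$, all their Maclaurin coefficients in $u$ are positive. The first formula also gives
\begin{equation}\label{eq:mono}
L^{(s)}/s\pl L^{(s')}/s'\qquad\text{for } s\ge s'>0 .
\end{equation}

\paragraph{Neural Tangent Kernel}
We use the model of \cite{geifman,chenxu}, in which the biases are initialized at zero. Let $\kappa_0(u)=1-\arccos(u)/\pi$ and $\kappa_1(u)=u\kappa_0(u)+\sqrt{1-u^2}/\pi$. With $\kappa_1^{(j)}$ the $j$-th iterate of $\kappa_1$,
\[
N_0(u)=u+\beta^2,\qquad N_k(u)=\kappa_1^{(k)}(u)+N_{k-1}(u)\,\kappa_0\big(\kappa_1^{(k-1)}(u)\big)+\beta^2 .
\]

\subsection{Gradient Flow}

Let $\mathbf k(x)=(K(x,x_j))_{j\le n}$ and $\varphi_\tau(s)=(1-e^{-\tau s})/s$. Gradient flow in $\cH_K$ on $\frac1{2n}\sum_j(f(x_j)-y_j)^2$ has the weights $w_t^K(x)=\varphi_{t/n}(\bK)\mathbf k(x)$. Their limit as $t\to\infty$ defines $w_\infty^K$. Put
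\[
T=\E\,K_x\otimes K_x,\qquad \hat T=\frac1n\sum_{j=1}^nK_{x_j}\otimes K_{x_j}.
\]
Let $F_tg=\sum_jw^K_{t,j}\,g(x_j)$ be the fit to the noiseless values of a function $g$. Then
\begin{equation}\label{eq:bias}
g-F_tg=e^{-t\hat T}g\qquad\text{for } g\in\cH_K .
\end{equation}

For $\theta\in(\pi/2,3\pi/4]$, let $\Gamma_\theta$ be the upward contour made of the arc $\{|z|=n/t,\ |\arg z|\le\theta\}$ and the two rays $\{|z|\ge n/t,\ \arg z=\pm\theta\}$. For $t<\infty$, the residue theorem gives
\begin{equation}\label{eq:contour}
w_t^K(x)=\frac1{2\pi\mathbf i}\int_{\Gamma_\theta}e^{tz/n}\,w^K(x;z)\,\frac{dz}z,
\qquad w^K(x;z)=(\bK+z)^{-1}\mathbf k(x).
\end{equation}
Thus gradient flow is a superposition of ridge regressions with complex ridge $z$.

Let $|\arg z|\le3\pi/4$ and $\lambda=|z|>0$. For $s\ge0$ and $\bK\pg0$,
\begin{equation}\label{eq:sector}
|s+z|\ge\tfrac13(s+\lambda),\qquad
\big|[(\bK+z)^{-1}]_{ii}\big|\ge\tfrac13[(\bK+\lambda)^{-1}]_{ii}.
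\end{equation}
Indeed, if complex numbers lie in a sector of opening $3\pi/4$, the modulus of their sum is at least $\cos(3\pi/8)>1/3$ times the sum of their moduli. Apply this to $s+z$ and to the spectral expansion of $[(\bK+z)^{-1}]_{ii}$.

\section{Results on Predictors}

This section proves Theorem \ref{thm:main}. We first show that the two kernels differ by a smoother kernel. We then show that a smoother perturbation barely changes the weights, whatever the geometry of the inputs.

Call a continuous kernel $K$ on $S$ \emph{admissible} if, for some $C_0\ge1$,
\[
C_0^{-1}L\pl K\pl C_0L\qquad\text{and}\qquad -C_0M\pl K-L\pl C_0M .
\]
The first condition is equality of the RKHSs. We obtain the second by carrying the singularity analysis of \cite{chenxu} one order further.

\begin{lemma}[Proof in Appendix \ref{app:adm}]\label{lem:adm}
The Maclaurin coefficients satisfy $[u^m]L\asymp(m+1)^{-3/2}$ and $[u^m]M\asymp(m+1)^{-5/2}$. In particular, $M\pl CL$ for an absolute constant $C$. Under \eqref{eq:standing}, both kernels in \eqref{eq:norm} are admissible. For $\beta=1$, the constant $C_0$ depends only on $k$ and $c$.
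\end{lemma}

By the triangle inequality, it now suffices to compare an admissible $K$ with $L$. For complex vectors $\nu,\nu'$, admissibility gives
\begin{equation}\label{eq:bilinear}
|\nu^*(\bK-\bL)\nu'|^2\le C_0^2\,(\nu^*\bM\nu)(\nu'^*\bM\nu').
\end{equation}

\subsection{A Weighted Identity for the Laplace Kernel}

Fix arbitrary points $x_1,\dots,x_{n+1}\in S$, with repetitions allowed. Put $r_{ij}=\|x_i-x_j\|$ and $\delta_i=\min_{j\ne i}r_{ij}$. For $z\notin(-\infty,0]$ and $\lambda=|z|$, let
\[
Q=(\bL+z)^{-1},\qquad h_j=[\bL(\bL+\lambda)^{-1}]_{jj}\in[0,1].
\]
When two inputs nearly coincide and $\lambda$ is small, the columns of $Q$ are arbitrarily large in the norm defined by $\bL$. The key fact is that they stay bounded in the norm defined by $\bM$, which is the norm in \eqref{eq:bilinear}. For each $j$, define the matrices
\[
\bB^j_{il}=r_{ij}+r_{lj}-r_{il},\qquad
\bG^j_{il}=e^{-r_{ij}}e^{-r_{lj}}\sum_{m\ge2}\frac{m-1}{m!}\,(\bB^j_{il})^m .
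\]
Schoenberg \cite{schoenberg} showed that $\bB^j\pg0$; see also Appendix \ref{app:sep}. Hence $\bG^j\pg0$ by the Schur product theorem.

\begin{lemma}\label{lem:key}
If $|\arg z|\le\frac\pi2+\frac1{n+1}$, then the column $q=Qe_j$ satisfies $q^*(\bM+\bG^j)q\le9e^2h_j^2$.
\end{lemma}

\begin{proof}
We have $\sum_{m\ge2}(m-1)b^m/m!=(b-1)e^b+1$. Therefore
\begin{equation}\label{eq:identity}
\bM_{il}+\bG^j_{il}=(r_{ij}+r_{lj})\,\bL_{il}+\bL_{ij}\bL_{lj}.
\end{equation}
Put $H(z)=(\bL q)_j=[\bL(\bL+z)^{-1}]_{jj}$. Since $\bL q=e_j-zq$ and $r_{jj}=0$, identity \eqref{eq:identity} gives
\[
q^*(\bM+\bG^j)q=|H(z)|^2-2\,\Re z\sum_ir_{ij}|q_i|^2 .
\]

The function $H$ is a convex combination of functions $1/(s+z)$ with $s>0$, so it has no zero outside $(-\infty,0]$. Consider the vector-valued rational function
\[
\Phi(z)=(\bM+\bG^j)^{1/2}q/H(z).
\]
We have shown that $\|\Phi(z)\|\le1$ for $\Re z\ge0$, $z\ne0$. In particular, $\Phi$ has no pole at $0$ or at $\infty$. The polynomial $H(z)\det(\bL+z)$ has degree $n$ and is a common denominator for $\Phi$. Hence $\Phi$ has at most $n$ poles $-s_1,-s_2,\dots$, counted with multiplicity, and all $s_m>0$.

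We now use the classical Bernstein--Walsh argument. The function $\Phi(z)\prod_m\frac{s_m+z}{s_m-z}$ is bounded and analytic in the left half-plane, and its norm is at most $1$ on the imaginary axis. Let $\frac\pi2\le|\arg z|\le\frac\pi2+\vartheta$ with $\vartheta=\frac1{n+1}$. The maximum principle gives
\[
\|\Phi(z)\|^2\le\prod_m\frac{|s_m-z|^2}{|s_m+z|^2}\le\Big(\frac{1+\vartheta}{1-\vartheta}\Big)^n\le e^2 .
\]
Finally, $|H(z)|\le3h_j$ by \eqref{eq:sector}.
\end{proof}

We also need lower bounds on $\bL$ and $\bG^j$. For $\eta\in\{2,1,\frac12,\dots\}$, let $I_\eta=\{i:\eta/2<\delta_i\le\eta\}$.

\begin{lemma}[Proof in Appendix \ref{app:sep}]\label{lem:sep}
For any configuration of between $2$ and $n+1$ points, every $\eta$ and $j$, and every complex vector $\nu$,
\[
\sum_{i\in I_\eta}\delta_i|\nu_i|^2\le4\ell\,\nu^*\bL\nu,\qquad
\sum_{i\in I_\eta\setminus\{j\}}\delta_i^2|\nu_i|^2\le4e^4\ell\,\nu^*\bG^j\nu .
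\]
\end{lemma}

Let $\gamma_i=\delta_i/(\delta_i+1/n)$. On $I_\eta$ we have $\gamma_i\le\min\{1,n\eta\}$, and $\sum_\eta\min\{1,n\eta\}\lesssim\ell$. Summing over $\eta$ gives
\begin{equation}\label{eq:summed}
\sum_i\gamma_i\delta_i|\nu_i|^2\lesssim\ell^2\,\nu^*\bL\nu,\qquad
\sum_{i\ne j}\gamma_i\delta_i^2|\nu_i|^2\lesssim\ell^2\,\nu^*\bG^j\nu .
\end{equation}

\subsection{Comparison of Leave-One-Out Weights}

Let $\tilde Q=(\bK+z)^{-1}$. By block inversion, the ridge weights that predict at $x_i$ from the other $n$ points are
\[
W_i=(-Q_{ij}/Q_{ii})_{j\ne i}\ \text{ for }L,\qquad
\tilde W_i=(-\tilde Q_{ij}/\tilde Q_{ii})_{j\ne i}\ \text{ for }K .
\]
The following comparison is deterministic.

\begin{theorem}\label{thm:loo}
Let $K$ be admissible and $|\arg z|\le\frac\pi2+\frac1{n+1}$. Put $\omega_i=\lambda+\delta_i+1/n$. With a constant depending only on $C_0$,
\[
\sum_{i=1}^{n+1}\frac{\|\tilde W_i-W_i\|^2}{\omega_i}\lesssim\ell^2\sum_{j=1}^{n+1}h_j^2 .
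\]
\end{theorem}

\begin{proof}
Let $D=Q-\tilde Q=\tilde Q(\bK-\bL)Q$. A direct computation gives
\begin{equation}\label{eq:diff}
\tilde W_{ij}-W_{ij}=\frac{D_{ij}}{\tilde Q_{ii}}+\frac{D_{ii}}{\tilde Q_{ii}}\,W_{ij}\qquad(j\ne i).
\end{equation}

We first bound the denominators. Let $x_{i'}$ be a nearest neighbor of $x_i$, and let $\nu=e_i-e_{i'}$. Then $\nu^*(\bL+\lambda)\nu\le2(\lambda+\delta_i)$. By Cauchy--Schwarz, $1\le[(\bL+\lambda)^{-1}]_{ii}\,\nu^*(\bL+\lambda)\nu$. Together with \eqref{eq:sector} and $K\pl C_0L$, this yields
\begin{equation}\label{eq:denoms}
|Q_{ii}|^{-1}+|\tilde Q_{ii}|^{-1}\lesssim\lambda+\delta_i .
\end{equation}

Next we bound the column $D_j=De_j$. With $q=Qe_j$,
\begin{equation}\label{eq:column}
D_j^*(\bK+\lambda)D_j\le9\sup_{\nu\ne0}\frac{|\nu^*(\bK-\bL)q|^2}{\nu^*(\bK+\lambda)\nu}\lesssim q^*\bM q\lesssim h_j^2 .
\end{equation}
The first step uses \eqref{eq:sector}. The second uses \eqref{eq:bilinear} and $M\pl CC_0K$. The third is Lemma \ref{lem:key}.

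Consider the first term of \eqref{eq:diff}. We have $(\lambda+\delta_i)^2/\omega_i\le2(\lambda+\gamma_i\delta_i)$. So \eqref{eq:denoms}, \eqref{eq:summed} and \eqref{eq:column} give
\[
\sum_{i,j}\frac{|D_{ij}|^2}{\omega_i|\tilde Q_{ii}|^2}
\lesssim\sum_j\sum_i(\lambda+\gamma_i\delta_i)|D_{ij}|^2
\lesssim\ell^2\sum_jD_j^*(\bL+\lambda)D_j\lesssim\ell^2\sum_jh_j^2 .
\]

Consider the second term. Cauchy--Schwarz, \eqref{eq:sector} and \eqref{eq:column} give
\[
|D_{ii}|^2\le[(\bK+\lambda)^{-1}]_{ii}\,D_i^*(\bK+\lambda)D_i\lesssim|\tilde Q_{ii}|\,h_i^2 .
\]
By \eqref{eq:denoms}, it follows that
\[
\frac{|D_{ii}|^2\|W_i\|^2}{\omega_i|\tilde Q_{ii}|^2}\lesssim h_i^2\,\frac{(\lambda+\delta_i)^3}{\omega_i}\sum_{j\ne i}|Q_{ij}|^2 .
\]
If $\delta_i\le\lambda$, the right side is $\lesssim h_i^2$, because $\|Q\|\le3/\lambda$. If $\delta_i>\lambda$, it is $\lesssim\gamma_i\delta_i^2\sum_{j\ne i}|Q_{ij}|^2$. Sum the latter bound over $i$ and exchange the two sums. By \eqref{eq:summed} and Lemma \ref{lem:key}, the total is
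\[
\lesssim\ell^2\sum_j(Qe_j)^*\bG^j(Qe_j)\lesssim\ell^2\sum_jh_j^2 .\qedhere
\]
\end{proof}

Now let the points be i.i.d., with $x_{n+1}=x$. Put $\rho_\lambda=\max\{(\lambda/n)^{1/(p+1)},n^{-1/p}\}$ and $V_\lambda=1/(n\rho_\lambda^p)$. At $\lambda=n/t$ these quantities equal $\rho$ and $V$. We will use that
\begin{equation}\label{eq:scales}
\lambda+n^{-1/p}\le2\rho_\lambda/V_\lambda,\qquad
\rho_\lambda V_\lambda=\rho_\lambda^{1-p}/n\ \text{ is nonincreasing in }\lambda .
\end{equation}

\begin{lemma}[Proof in Appendix \ref{app:mom}]\label{lem:mom}
We have $\E\,\delta_{n+1}\lesssim n^{-1/p}$ and $\E\,h_{n+1}^2\lesssim V_\lambda^2$. For admissible $K$ and $t\in(0,\infty]$, we also have $\E\,\|e^{-t\hat T}K_x\|_K^2\lesssim\rho$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $K$ be admissible, let $t<\infty$, and let $z\in\Gamma_\theta$ with $\theta=\frac\pi2+\frac1{n+1}$. By Cauchy--Schwarz, exchangeability and Theorem \ref{thm:loo},
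\[
\big(\E\|w^K(x;z)-w^L(x;z)\|\big)^2
\le\E\,\omega_{n+1}\cdot\E\frac{\|\tilde W_{n+1}-W_{n+1}\|^2}{\omega_{n+1}}
\lesssim\ell^2\,\E\,\omega_{n+1}\cdot\E\,h_{n+1}^2 .
\]
Since $|z|\ge n/t$, Lemma \ref{lem:mom} and \eqref{eq:scales} bound the right side by $C\ell^2\rho V$. Moreover,
\begin{equation}\label{eq:length}
\int_{\Gamma_\theta}|e^{tz/n}|\frac{|dz|}{|z|}\le2\pi e+2\int_1^\infty e^{-s\sin(1/(n+1))}\frac{ds}s\lesssim\ell .
\end{equation}
So \eqref{eq:contour} gives $\E\|w_t^K(x)-w_t^L(x)\|\lesssim\ell^2\sqrt{\rho V}$. Fatou's lemma extends this to $t=\infty$.

For the second claim, write $y_j=f^*(x_j)+\xi_j$. Given the inputs, the $\xi_j$ are independent and centered. They therefore contribute at most $\sigma\,\E\|w_t^K(x)-w_t^L(x)\|$ to $\E|f_t^K(x)-f_t^L(x)|$. For each of the two kernels, \eqref{eq:bias} and Lemma \ref{lem:mom} give $\E|F_tf^*(x)-f^*(x)|\lesssim\sqrt\rho\,\|f^*\|_{K_\lap}$. Applying these bounds to both kernels in \eqref{eq:norm} completes the proof.
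\end{proof}

\section{Results on Learning Curves}

In this section $\mu$ is $p$-regular, the labels are as in Theorem \ref{thm:curve}, and $K$ is admissible. Put
\[
\Delta_n(t)=\E\,\|f_t^K-f_t^L\|_\mu^2,\qquad t_*=(n/\ell^2)^{(p+1)/p}.
\]
Up to time $t_*$, the sample controls the $L^2(\mu)$ norm at the resolution reached by training, and a compactness argument applies. After $t_*$, the error is dominated by the fitted noise, and we use Theorem \ref{thm:loo}.

\begin{lemma}[Proof in Appendix \ref{app:early}]\label{lem:early}
There is a function $\varepsilon(t)$, independent of $n$ and tending to $0$ as $t\to\infty$, such that $\Delta_n(t)\lesssim\varepsilon(t)(\cA(t)+V)+n^{-2}$ for $1\le t\le t_*$.
\end{lemma}

\begin{lemma}[Proof in Appendix \ref{app:late}]\label{lem:late}
If $\cA(t)=O(t^{-\alpha})$ for some $\alpha>0$, there is $\alpha'>0$ such that $\Delta_n(t)\lesssim n^{-\alpha'}$ for all large $n$ and all $t\in[t_*,\infty]$.
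\end{lemma}

\begin{lemma}[Proof in Appendix \ref{app:lower}]\label{lem:lower}
If $n$ and $t\le\infty$ are large enough, then $R_n^L(t)\gtrsim V$. Under assumption (1) of Theorem \ref{thm:curve}, also $R_n^L(t)\gtrsim\cA(t)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:curve}]
We have $V\ge1/n$ for $t\ge1$ and $V\ge\ell^{-2}$ for $t\ge t_*$. Hence Lemmas \ref{lem:early} and \ref{lem:late} give $\Delta_n(t_n)=o(\cA(t_n)+V)$. Under either assumption, Lemma \ref{lem:lower} turns this into $\Delta_n(t_n)=o(R_n^L(t_n))$. The triangle inequality in $L^2$ then gives $R_n^K(t_n)/R_n^L(t_n)\to1$. Apply both conclusions to the two kernels in \eqref{eq:norm}.
\end{proof}

\section{Discussion}

Under \eqref{eq:standing}, an infinitely wide ReLU network and the Laplace kernel make asymptotically the same errors on the same sample. The proofs use nothing about the network beyond admissibility, so they apply to any other kernel with that property.

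The results have several limits. First, the rate in Theorem \ref{thm:main} is slow when the intrinsic dimension is large, and we do not claim that its exponent or its logarithmic factor is optimal. Second, for arbitrary distributions we compare the predictors in $L^1$ and for targets in the RKHS. The $L^2$ comparison and the rough targets of Theorem \ref{thm:curve} use regularity of $\mu$. Third, we treat the square loss at infinite width. It would be interesting to know whether the logistic loss behaves in the same way, and how wide a finite network must be for the agreement to persist through interpolation.

\appendix

\section{Proofs for Predictors}

\subsection{Proof of Lemma \ref{lem:adm}}\label{app:adm}

We treat $u$ as a complex variable on a slit disk $\{|u|<R\}\setminus((-\infty,-1]\cup[1,\infty))$ with $R>1$. We use the transfer theorems of \cite[Corollary VI.1 and Theorem VI.5]{fs} in the following form, for a function analytic on the slit disk and a non-integer $\tau>0$.
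\begin{itemize}
\item If the function equals a polynomial plus $O(|1\mp u|^\tau)$ near each of $\pm1$, its coefficients are $O(m^{-\tau-1})$.
\item If it is analytic at $-1$ and equals a polynomial plus $(b+o(1))(1-u)^\tau$ near $1$, with $b\neq0$, its coefficients are asymptotic to $b\,m^{-\tau-1}/\Gamma(-\tau)$.
\end{itemize}

With $r=\sqrt{2(1-u)}$, we have
\[
e^{-cr}/c=1/c-r+cr^2/2+O(|r|^3),\qquad M=1-r^2/2+r^3/3+O(|r|^4).
\]
All coefficients of these kernels are positive. The stated orders for $L$ and $M$ follow. So do the bounds $[u^m]K_\lap\asymp[u^m]L$ and $|[u^m](K_\lap/c-L)|\lesssim[u^m]M$. Hence $K_\lap/c$ is admissible.

Chen and Xu \cite[Theorem 7 and equations (6), (7)]{chenxu} proved that $N_k$ is analytic on a slit disk and that
\begin{align*}
N_k(u)&=N_k(1)-(a_k+o(1))\sqrt{2(1-u)}&&\text{as }u\to1,\\
N_k(u)&=N_k(-1)-(b_k+o(1))\sqrt{2(1+u)}&&\text{as }u\to-1,
\end{align*}
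where $b_k=\frac{1-\beta^2}\pi\prod_{j=1}^{k-1}\kappa_0(\kappa_1^{(j)}(-1))$. Note that $b_k=0$ exactly when $\beta=1$. Also $|b_k|<a_k$, because $(k,\beta)\ne(1,0)$.

We refine these expansions. Put $\zeta=\sqrt{1-u}$, so that $\arccos u=2\arcsin(\zeta/\sqrt2)$. Then $\kappa_0(u)$ and $\kappa_1(u)$ are analytic functions of $\zeta$ near $0$, and $1-\kappa_1(u)=\zeta^2(1+O(\zeta))$. Hence $\sqrt{1-\kappa_1(u)}$ is an analytic function of $\zeta$ that vanishes at $0$. By induction, $N_k$ is an analytic function of $\zeta$ near $0$. This holds first for real $u<1$, and then on the slit neighborhood of $1$ by the identity theorem.

Near $u=-1$, both $\kappa_0$ and $\kappa_1$ are analytic functions of $\sqrt{1+u}$. They are also analytic at the points $\kappa_1^{(j)}(-1)\in[0,1)$, $j\ge1$. Hence $N_k$ is an analytic function of $\sqrt{1+u}$ there.

It follows that $N_k(u)-a_kL(u)-b_kL(-u)$ is a polynomial plus $O(|1\mp u|^{3/2})$ near each of $\pm1$. Therefore
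\begin{equation}\label{eq:second}
[u^m]N_k=\big(a_k+(-1)^mb_k\big)[u^m]L+O\big((m+1)^{-5/2}\big).
\end{equation}

Every term in the recursion for $N_k$ has nonnegative coefficients. The constant and odd coefficients of $\kappa_0=\frac12+\frac1\pi\arcsin$ are positive. So for $\beta>0$, all coefficients of $(u+\beta^2)\kappa_0(u)$ are positive. For $k\ge2$, all coefficients of $\kappa_0\circ\kappa_1^{(k-1)}$ are positive, because $\kappa_1^{(k-1)}$ has positive constant and linear terms. Moreover, $N_{k-1}(0)>0$ in this case. Thus all coefficients of $N_k$ are positive, and \eqref{eq:second} gives $[u^m]N_k\asymp[u^m]L$. This is the first admissibility condition. For $\beta=1$, \eqref{eq:second} also gives the second, with no dependence on $d$.

Suppose finally that $S\cap(-S)=\emptyset$. By \eqref{eq:second}, it remains to show that $\pm e^{-\|x+x'\|}\pl CM$ on $S$. Since $S$ is compact, $e^{-\|x+x'\|}$ agrees on $S\times S$ with some $\Psi\in C_c^\infty(\bR^d\times\bR^d)$. For a finitely supported measure $\nu$, Fourier inversion and Cauchy--Schwarz give
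\[
\Big|\iint\Psi\,d\nu\,d\bar\nu\Big|\le C_\Psi\int_{\bR^d}|\hat\nu(\xi)|^2(1+\|\xi\|^2)^{-(d+3)/2}\,d\xi .
\]
The weight on the right is a constant multiple of the Fourier transform of $M$. \qed

\subsection{Proof of Lemma \ref{lem:sep}}\label{app:sep}

Let $s=2\ell/\eta\ge1$. Take an isotropic Poisson hyperplane process in which the expected number of hyperplanes separating $x$ from $x'$ is $s\|x-x'\|$. Two points then share a cell with probability $L^{(s)}(x,x')$; see, for example, \cite{oreilly}.

The matrix that indicates which points share a cell is a direct sum of all-ones blocks. It therefore dominates the diagonal matrix that indicates which points are alone. A point $i\in I_\eta$ fails to be alone with probability at most $ne^{-s\delta_i}\le1/2$. Taking expectations and using \eqref{eq:mono}, we get
\[
\tfrac12\sum_{i\in I_\eta}|\nu_i|^2\le\nu^*\bL^{(s)}\nu\le s\,\nu^*\bL\nu .
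\]
Since $\delta_i\le\eta$ on $I_\eta$, this proves the first inequality.

The entries of $\nu'=\nu-(\sum_i\nu_i)e_j$ sum to zero. By \eqref{eq:mono},
\[
\nu^*\bB^j\nu=-\sum_{i,l}\bar\nu'_i\nu'_l\,r_{il}=\lim_{s'\downarrow0}\frac{\nu'^*\bL^{(s')}\nu'}{s'}\ge\nu'^*\bL\nu'.
\]
Let $\chi_i$ be the indicator of $i\in I_\eta\setminus\{j\}$. The first inequality, applied to $\nu'$, gives $\bB^j\pg(4\ell)^{-1}\diag(\chi_i\delta_i)$. Take the entrywise product of both sides with $\bB^j$. Since $\bB^j_{ii}=2r_{ij}\ge2\delta_i$ for $i\ne j$, the Schur product theorem gives
\[
\bB^j\circ\bB^j\pg(2\ell)^{-1}\diag(\chi_i\delta_i^2).
\]
Keep only the term $m=2$ of $\bG^j$ and use $r_{ij}\le2$. This proves the second inequality. \qed

\subsection{Proof of Lemma \ref{lem:mom}}\label{app:mom}

For $r\in(0,1]$, let $n_r$ be the number of training inputs within distance $r$ of $x$. Partition $S$ into at most $Ar^{-p}$ cells of diameter at most $r$. If $n_r<b$, then the cell of $x$ contains fewer than $b+1$ of the $n+1$ points. At most $Ar^{-p}(b+1)$ points lie in such cells. By exchangeability,
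\begin{equation}\label{eq:count}
\bP(n_r<b)\le Ar^{-p}(b+1)/n\qquad(b>0).
\end{equation}
Take $b=1$ and integrate over $r$. Since $p>1$ and $\delta_{n+1}\le2$, we obtain $\E\,\delta_{n+1}\lesssim n^{-1/p}$.

Consider the posterior variance, which has the standard representations
\[
v^K=\min_{w\in\bR^n}\Big\{\Big\|K_x-\sum_jw_jK_{x_j}\Big\|_K^2+\lambda\|w\|^2\Big\}
=\big\langle K_x,(1+n\hat T/\lambda)^{-1}K_x\big\rangle_K .
\]
We have $v^K\le C_0v^L$ and $v^L\le1$. Equal weights on the $n_r$ neighbors give $v^L\le2r+\lambda/n_r$. So \eqref{eq:count} with $b=\lambda/r$ gives
\begin{equation}\label{eq:vtail}
\bP(v^L>3r)\le\frac An\big(\lambda r^{-p-1}+r^{-p}\big)\le A\big((\rho_\lambda/r)^{p+1}+(\rho_\lambda/r)^p\big).
\end{equation}
This also holds trivially for $r>1$. Hence $\E\,v^K\lesssim\rho_\lambda$. Since $e^{-2ts}\le(1+ts)^{-1}$, the choice $\lambda=n/t$ proves the last claim for $t<\infty$. The case $t=\infty$ follows by monotonicity in $t$.

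Block inversion gives $[(\bL+\lambda)^{-1}]_{n+1,n+1}=1/(\lambda+v^L)$, so $h_{n+1}=v^L/(\lambda+v^L)$. By \eqref{eq:vtail}, for $0<s<1$,
\[
\bP(h_{n+1}>s)\le\bP(v^L>s\lambda)\lesssim\frac1{n\lambda^ps^{p+1}} .
\]
Since $p+1>2$, integration gives $\E\,h_{n+1}^2\lesssim\min\{1,(n\lambda^p)^{-2/(p+1)}\}=V_\lambda^2$. \qed

\section{Proofs for Learning Curves}

Gram matrices in this appendix refer to the $n$ training inputs, and $\mathbf y=(y_j)_{j\le n}$. A quantity is \emph{negligible} if it is $O(n^{-b})$ for every $b$.

\subsection{Two Auxiliary Estimates}

\paragraph{A sampling inequality.}
We use the following form of \cite[Lemma 16]{dku}. Let $n\ge3$, and let $X_1,\dots,X_n$ be i.i.d.\ vectors in a separable Hilbert space with $\|X_j\|^2\le b$ and $\|\E X_j\otimes X_j\|\le1$. Then
\[
\bP\Big(\Big\|\frac1n\sum_jX_j\otimes X_j-\E X_1\otimes X_1\Big\|>\frac12\Big)\le2n\,e^{-n/(84b)} .
\]
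Let $1\le t\le t_*$. For $g\in\cH_K$ we have $|g(x)-g(x')|^2\lesssim\|x-x'\|\,\|g\|_K^2$. Average over $x'$ in the ball of radius $t^{-1/(p+1)}$ around $x\in S$. Regularity gives
\[
g(x)^2\lesssim t^{p/(p+1)}\big(\|g\|_\mu^2+\|g\|_K^2/t\big).
\]
So $X_j=(T+1/t)^{-1/2}K_{x_j}$ satisfies $\|X_j\|^2\lesssim n/\ell^2$. Hence the event
\[
\Omega_t=\big\{T+1/t\pl2(\hat T+1/t)\big\}
\]
fails with negligible probability, uniformly in $t\in[1,t_*]$.

\paragraph{The norm of the predictor.}
For $t<\infty$, put $\lambda=n/t$ and $Z_t=\mathbf y^\top\bL(\bL+\lambda)^{-2}\mathbf y$. We claim that
\begin{equation}\label{eq:Z}
\E Z_t\lesssim t\,(\cA(t)+V).
\end{equation}
For $g\in\cH_L$, split $\mathbf y$ into the values of $g$, the values of $f^*-g$, and the noise. The quadratic form is at most $\|g\|_L^2$ on the first part. On the second part, its mean is at most $n\|f^*-g\|_\mu^2/\lambda=t\|f^*-g\|_\mu^2$. On the noise, its mean is
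\[
\lesssim\lambda^{-1}\E\tr\big(\bL(\bL+\lambda)^{-1}\big)\le\lambda^{-1}(n+1)\,\E\,h_{n+1}\lesssim tV,
\]
by eigenvalue interlacing and Lemma \ref{lem:mom}. Taking the infimum over $g$ proves \eqref{eq:Z}.

\subsection{Proof of Lemma \ref{lem:early}}\label{app:early}

The operators $T$ and $\hat T$ act on $\cH_K$. Define
\[
\varepsilon(t)=\sup_{\|g\|_M\le1}\big\langle g,(1+tT)^{-1}g\big\rangle_K .
\]
By the coefficient orders in Lemma \ref{lem:adm}, for each $\eta>0$ the kernel $M$ is a finite-rank kernel plus a kernel between $0$ and $\eta L$. So the unit ball of $\cH_M$ is relatively compact in $\cH_K$. The operator $T$ is injective, because a continuous function that vanishes $\mu$-almost everywhere vanishes on $S$. Hence $(1+tT)^{-1}\to0$ strongly, and $\varepsilon(t)\to0$.

Let $z\in\Gamma_{3\pi/4}$ and $\zeta=z/n$, so that $t|\zeta|\ge1$. Put
\[
\nu=(\bL+z)^{-1}\mathbf y,\qquad g=\sum_j\nu_j(K_{x_j}-L_{x_j}).
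\]
By \eqref{eq:bilinear} and \eqref{eq:sector}, $g$ lies in the complexification of $\cH_M$, and $\|g\|_M^2\lesssim\nu^*\bM\nu\lesssim\nu^*\bL\nu\le9Z_t$.

Write $f^K(\cdot;z)$ and $f^L(\cdot;z)$ for the ridge predictors. We have $(\bK+z)\nu=\mathbf y+(g(x_j))_j$. So the $K$-ridge fit to the labels $y_j+g(x_j)$ is $\sum_j\nu_jK_{x_j}=f^L(\cdot;z)+g$. Subtracting the fit to $g$ gives
\[
f^K(\cdot;z)-f^L(\cdot;z)=g-\hat T(\hat T+\zeta)^{-1}g=\zeta(\hat T+\zeta)^{-1}g .
\]
On $\Omega_t$, by \eqref{eq:sector}, the squared $L^2(\mu)$ norm of this function is at most
\[
18|\zeta|^2\big\langle g,(\hat T+1/t)^{-1}g\big\rangle_K
\le36|\zeta|^2\big\langle g,(T+1/t)^{-1}g\big\rangle_K
\lesssim(t|\zeta|)^2\,\varepsilon(t)\,Z_t/t .
\]
The integral $\int_{\Gamma_{3\pi/4}}t|\zeta|\,|e^{t\zeta}|\,|dz|/|z|$ is an absolute constant. So \eqref{eq:contour} gives $\|f_t^K-f_t^L\|_\mu^2\lesssim\varepsilon(t)Z_t/t$ on $\Omega_t$, and \eqref{eq:Z} bounds the mean. Both predictors are bounded by $Ct\le Cn^2$, so the complement of $\Omega_t$ contributes a negligible amount. \qed

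\subsection{Proof of Lemma \ref{lem:late}}\label{app:late}

\paragraph{The noise.}
Its contribution to $\Delta_n(t)$ is at most $C\,\E\|w_t^K(x)-w_t^L(x)\|^2$. By regularity, the nearest-neighbor distances of the $n+1$ points satisfy $\max_i\delta_i\le\ell^2n^{-1/p}$ outside an event of negligible probability.

Let $t<\infty$, and let $z\in\Gamma_\theta$ with $\theta=\frac\pi2+\frac1{n+1}$. Theorem \ref{thm:loo} and exchangeability, followed by Lemma \ref{lem:mom} and \eqref{eq:scales}, give
\[
\E\|w^K(x;z)-w^L(x;z)\|^2\lesssim\ell^2\,\E\Big[\max_i\omega_i\cdot\frac1{n+1}\sum_jh_j^2\Big]\lesssim\ell^4\rho V+n^{-2}.
\]
By \eqref{eq:contour}, \eqref{eq:length} and Minkowski's inequality,
\[
\E\|w_t^K(x)-w_t^L(x)\|^2\lesssim\ell^6\rho V+\ell^2n^{-2}.
\]
Fatou's lemma extends this to $t=\infty$. For $t\ge t_*$ we have $\rho V\le(\ell^2/n)^{1/p}$, so the bound is polynomially small.

\paragraph{The signal.}
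It suffices to show that $\E\|F_tf^*-f^*\|_\mu^2$ is polynomially small for every admissible kernel, since $L$ is one of them. Write $f^*=g+\psi$ with $\|\psi\|_\mu^2+\|g\|_K^2/t_*\lesssim\cA(t_*)$, and let $\boldsymbol\psi=(\psi(x_j))_j$. The inputs are almost surely distinct, so $\bK$ is invertible. On $\Omega_{t_*}$, \eqref{eq:bias} and the bound $\varphi_\tau(s)\le1/s$ give
\[
\|F_tg-g\|_\mu^2\lesssim\frac{\|g\|_K^2}{t_*},\qquad
\|F_t\psi\|_\mu^2\le\frac{2\|\boldsymbol\psi\|^2}n+\frac{2\,\boldsymbol\psi^\top\bK^{-1}\boldsymbol\psi}{t_*}.
\]

Now let $\delta_i$ denote the nearest-neighbor distances within the training sample. Fix $0<\epsilon<\min\{\alpha,p-1\}$. Multiply the first inequality of Lemma \ref{lem:sep} by $\eta^\epsilon$ and sum over $\eta$. This gives $\diag(\delta_i^{1+\epsilon})\pl C\ell\,\bK$, and hence
\[
\bK^{-1}\pl C\ell\,\diag(\delta_i^{-1-\epsilon}).
\]
Regularity gives $\bP(\delta_i\le r\mid x_i)\lesssim nr^p$. So $\E[\delta_i^{-b}\mid x_i]\lesssim n^{b/p}$ for $0<b<p$. Using $t_*\ge n^{1+1/p}/\ell^4$, we obtain
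\[
\E\big[\mathbf 1_{\Omega_{t_*}}\|F_tf^*-f^*\|_\mu^2\big]\lesssim\ell^5n^{\epsilon/p}\cA(t_*)\lesssim\ell^5n^{\epsilon-\alpha}.
\]

On the complement of $\Omega_{t_*}$, use $\sup_S|F_tf^*|^2\lesssim\|F_tf^*\|_K^2\lesssim\ell\sum_i\delta_i^{-1-\epsilon}$. This variable has a moment of order greater than $1$ that is bounded by a polynomial in $n$. By H\"older's inequality, the complement contributes a negligible amount. \qed

\subsection{Proof of Lemma \ref{lem:lower}}\label{app:lower}

The noise variance is bounded below, so $R_n^L(t)\gtrsim\E\|w_t^L(x)\|^2$. Let $r=C_1\rho$ for a large constant $C_1$. For large $n$ and $t$ we have $r\le1$. By \eqref{eq:mono}, the function $g=e^{-\|x-\cdot\|/r}$ satisfies $\|g\|_L^2\le1/r$. So \eqref{eq:bias} gives
\[
\Big|1-\sum_jw^L_{t,j}(x)\,g(x_j)\Big|^2\le\|e^{-t\hat T}L_x\|_L^2/r .
\]
By Lemma \ref{lem:mom} and Markov's inequality, the right side is at most $1/4$ with probability at least $3/4$, once $C_1$ is large. By regularity, $\E\sum_jg(x_j)^2\lesssim nr^p$. Hence $\sum_jg(x_j)^2\lesssim1/V$ with probability at least $3/4$. On the intersection of these events, Cauchy--Schwarz gives $\|w_t^L(x)\|^2\gtrsim V$. This proves the first claim.

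Assume (1). Since $\cA(\infty)=0$, we may take $t<\infty$. The bound $\varphi_\tau(s)\le2/(s+1/\tau)$ gives $\|f_t^L\|_L^2\le4Z_t$. For $b>1$, use $f_t^L$ as a candidate in the definition of $\cA(bt)$ and take expectations. By \eqref{eq:Z},
\[
\cA(bt)\le R_n^L(t)+\frac Cb\,(\cA(t)+V).
\]
We also have $\cA(bt)\gtrsim b^{-\alpha}\cA(t)$ with $\alpha<1$. A large fixed $b$ therefore gives $\cA(t)\lesssim R_n^L(t)+V\lesssim R_n^L(t)$. \qed

\subsection{Proof of Proposition \ref{prop:fail}}\label{app:fail}

The proof of Theorem \ref{thm:curve} shows that $K_\lap/c$ and $L$ have asymptotically equal risks. We may therefore compare $K=N_k/a$ with $L$.

Let $\Lambda_l(K)$ be the eigenvalue of $K$ on the spherical harmonics of degree $l$. The eigenvalue $\Lambda_l(u^m)$ is nonnegative, and it vanishes unless $m\ge l$ and $m-l$ is even. So \eqref{eq:second} gives
\[
\Lambda_l(K)/\Lambda_l(L)=\big(a_k+(-1)^lb_k\big)/a+o(1).
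\]
Since $b_k\ne0$, the limit differs from $1$ for at least one parity. Take the degrees $l_j=2^j$ or $l_j=2^j+1$ of that parity, for $j\ge j_0$. For some $b>1$ and large $j_0$, the ratios at these degrees are all at least $b$ or all at most $1/b$.

By \cite{geifman}, $\Lambda_l(L)\asymp l^{-d}$. Let $Y_l$ be a harmonic of degree $l$ with $\|Y_l\|_\mu=1$. Then $\sup|Y_l|\lesssim l^{(d-2)/2}$. Fix $\alpha\in(1-2/d,1)$ and put
\[
f^*=\sum_{j\ge j_0}\Lambda_{l_j}(L)^{\alpha/2}\,Y_{l_j}.
\]
Let $y$ be $f^*(x)$ plus an independent random sign. The function $f^*$ is bounded, and
\[
\cA(t)\asymp\sum_j\frac{\Lambda_{l_j}(L)^\alpha}{1+t\Lambda_{l_j}(L)}\asymp t^{-\alpha}.
\]
So the labels satisfy the hypotheses of Theorem \ref{thm:curve}(1).

For fixed $t$, the law of large numbers and bounded convergence give
\[
R_n^K(t)\to R^K(t)=\sum_j\Lambda_{l_j}(L)^\alpha e^{-2t\Lambda_{l_j}(K)}>0,
\]
and likewise for $L$. Suppose that $R_n^K(t_n)/R_n^L(t_n)\to1$ along every sequence $t_n\to\infty$. Taking sequences that grow slowly enough, we get $R^K(t)/R^L(t)\to1$ as $t\to\infty$. By the choice of the degrees, either $R^K(t)\le R^L(bt)\le R^L(t)$ for all $t$, or $R^K(t)\ge R^L(t/b)\ge R^L(t)$ for all $t$. In both cases $R^L(bt)/R^L(t)\to1$. Thus $R^L$ decays more slowly than every power of $t$. This contradicts $R^L(t)\lesssim\cA(t)\asymp t^{-\alpha}$. \qed

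\end{document}
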